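# A SHORT PROOF OF THE MINIMAX RATES FOR WAVELET SHRINKAGE WITH LONG-MEMORY NOISE

Claude

*Autonomous unpublished manuscript*

Wang (1996) found the orders of the minimax risk, the best threshold risk and the minimax linear risk over Besov balls in the fractional Gaussian noise model, for $1/2<H<1$ and $\sigma>(1-H)(2-p)/p$. We give a short, self-contained proof which does not decorrelate the noise. One fractional derivative of the mother wavelet reduces both lower bounds to a two-point normal mean problem. Geometric thresholds and one deterministic inequality give the nonlinear upper bound. The rates need two conditions missing from the original statement: $\sigma>0$ and, for the linear rate only, $\sigma>1/p-1/2$. When these fail, we show that the risk concerned is infinite or of order one.

## 1. Introduction

In the regression problem

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\ldots,n,$$

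stationary Gaussian errors have long memory when their correlation at lag $k$ is of order $k^{2H-2}$ for some $1/2<H<1$. Such errors make $f$ harder to estimate than independent errors do [Hall and Hart (1990)]. Wang (1996) introduced a continuous version of the problem, with fractional Gaussian noise as the error. His Theorem 1 gives the minimax rate over Besov balls in that model. It also shows that wavelet thresholding attains the rate and that linear estimates are slower when $p<2$. The purpose of this article is to prove that theorem by elementary means.

Wang builds a wavelet–vaguelette decomposition (WVD) of the noise and uses the near orthogonality of vaguelettes to show that the noise coefficients are nearly independent. He then appeals to Donoho (1995) for a comparison with independent noise and for the evaluation of the three risks. Later, Johnstone and Silverman (1997) and Johnstone (1999) developed adaptive thresholds, and Kulik and Raimondo (2009) treated $L^p$ losses, again with a vaguelette decomposition. Schmidt-Hieber (2014) obtained a sequence model with independent noise from nonharmonic Fourier series and zeros of Bessel functions.

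The most economical treatment of such rates known to us is that of Johnstone (2013); see Johnstone and Paul (2014) for a compact account in the setting of inverse problems. A proof of Wang's theorem along those lines needs frame bounds for vaguelettes, a comparison theorem for Gaussian covariances and risk bounds over $\ell^p$ balls. For linear estimates it also needs the quadratic hull theory of Donoho, Liu and MacGibbon (1990), applied as in Donoho and Johnstone (1998).

None of these results is used below. The quadratic loss is a sum over coefficients, so a lower bound can be proved one coefficient at a time, with a different decomposition of the noise for each. It suffices that the noise have an independent normal component along any one interior wavelet. We write this component down, and only the norm of a single function has to be checked. Linear estimates obey the same lower bound on a larger cube, because their average risk depends only on the first two moments of the prior. For the upper bound we let the ratio of threshold to noise level grow geometrically. The risk is then bounded by geometric series, without Gaussian tail estimates or optimization over $\ell^p$ balls.

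The ingredients have precedents. Lemma 2 is a one-dimensional Cameron–Martin decomposition, and the use of fractional integrals for this purpose is classical [Barton and Poor (1988) and Pipiras and Taqqu (2000)]. The closest earlier argument we know is that of Wishart (2011), who used a fractional Girsanov formula to get a two-point lower bound for kink location under the same noise. Lemma 3 combines the method of Assouad (1983) with the averaging idea behind quadratic hulls. Thresholds that grow relative to the noise beyond a critical level go back to Delyon and Juditsky (1996), who used square-root growth. Case distinctions like that in Lemma 4 occur there and in Donoho, Johnstone, Kerkyacharian and Picard (1996); see also Averkamp and Houdré (2005) for thresholding under moment conditions. Our contribution is to put these ideas in a form that proves the whole theorem with four short lemmas.

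Section 2 states the results. Section 3 contains the two facts needed about the noise. Sections 4 and 5 prove the upper and lower bounds, and Section 6 makes some closing comments.

## 2. The model and the minimax risks

Fix $1/2<H<1$ and put $d=H-1/2\in(0,1/2)$. The data are

$$Y(t)=\int_0^t f(x)\,dx+\epsilon^{2-2H}B_H(t),\qquad 0\le t\le1. \tag{1}$$

To define the noise, let $B$ be a two-sided standard Brownian motion. For bounded measurable $g$ vanishing outside $[0,1]$, set

$$Kg(u)=\frac1{\Gamma(d)}\int_u^\infty(x-u)^{d-1}g(x)\,dx .$$

Then

$$B_H(t)=\int_T K1_{[0,t]}(u)\,B(du)=\int_T\frac{(t-u)_+^d-(-u)_+^d}{\Gamma(1+d)}\,B(du), \tag{2}$$

and the Wiener integral, extended as usual from step functions, is $\int g\,dB_H=\int_T Kg\,dB$.

The choice $T=\mathbb R$ gives the fractional Brownian motion of Mandelbrot and Van Ness (1968). The choice $T=[0,\infty)$ gives the Riemann–Liouville process. Wang (1996) quotes the covariance of the first and the integral formula of the second. Everything below holds for both.

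### 2.1. *The wavelet basis*

Let $\psi$ be a compactly supported, continuously differentiable Daubechies wavelet. Let $(\psi_\lambda)$ be the associated orthonormal basis of $L^2[0,1]$ of Cohen, Daubechies, Jawerth and Vial (1993). The indices are $\lambda=(j,k)$, $j\ge j_0$, with the scaling functions counted in the lowest level. Call $\lambda$ *interior* if

$$\psi_\lambda(x)=2^{j/2}\psi(2^jx-k)$$

and the right-hand side is supported in $[0,1]$. We use two features of the construction.

- **(W1)** Level $j$ has $\lesssim2^j$ indices. For each of them, $|\psi_\lambda|\lesssim2^{j/2}1_Q$ for an interval $Q\subset[0,1]$ of length $|Q|\lesssim2^{-j}$.
- **(W2)** For all $j$ beyond some $j_1$, level $j$ has $m_j\asymp2^j$ interior indices.

The constants in $\lesssim$ and $\asymp$ may depend on the basis and on fixed parameters, but never on $\epsilon$, $f$, $j$ or $k$.

Write $\theta_\lambda=\int f\psi_\lambda$ and $\theta_j=(\theta_{j,k})_k$. For $0<p,q\le\infty$ and $C>0$, the Besov ball $\mathcal F$ consists of the $f\in L^2[0,1]$ with

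$$\big\|\big(2^{js}\|\theta_j\|_p\big)_{j}\big\|_{\ell^q}\le C,\qquad s=\sigma+1/2-1/p. \tag{3}$$

Put

$$p_-=\min(p,2),\qquad \sigma'=\sigma+1/2-1/p_- .$$

Thus $\sigma'=s$ for $p\le2$ and $\sigma'=\sigma$ for $p\ge2$. Using Hölder's inequality when $p>2$, we have for $f\in\mathcal F$

$$\|\theta_j\|_2\le\|\theta_j\|_{p_-}\lesssim2^{-j\sigma'}\,2^{js}\|\theta_j\|_p\lesssim2^{-j\sigma'}. \tag{4}$$

### 2.2. *Estimates*

Let $y_\lambda=\int\psi_\lambda\,dY$. The threshold estimates are

$$\hat f=\sum_\lambda\delta_{t_j}(y_\lambda)\psi_\lambda,$$

where $\delta_t$ is either the soft rule $\operatorname{sign}(y)(|y|-t)_+$ or the hard rule $y1_{\{|y|\ge t\}}$. The results hold for each rule.

An estimate is *linear* if each of its wavelet coefficients is a measurable linear functional of the path $Y$. The functional need only be defined on a vector space that contains $Y$ almost surely for every $f\in\mathcal F$, so stochastic integrals are allowed. Such a space contains the noise path almost surely, and it contains each $\int_0^{\cdot}\psi_\lambda$, because $\mathcal F$ contains $0$ and a nonzero multiple of $\psi_\lambda$.

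Let $R$, $R_W$ and $R_L$ be the infimum of $\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2$ over all estimates, over threshold estimates and over linear estimates, respectively.

### 2.3. *Orders of the risks*

**THEOREM 1** [Wang (1996)]. *Let $\sigma>0$ and $\sigma>(1-H)(2-p)/p$. Then, as $\epsilon\to0$,*

$$R\asymp R_W\asymp\epsilon^{2r},\qquad r=\frac{2\sigma(1-H)}{\sigma+1-H}.$$

*If $\sigma'>0$, then*

$$R_L\asymp\epsilon^{2r'},\qquad r'=\frac{2\sigma'(1-H)}{\sigma'+1-H},$$

*and $r'<r$ when $p<2$.*

Wang's statement assumes only $\sigma>(1-H)(2-p)/p$. This allows $\sigma\le0$ when $p>2$, and it allows $\sigma'\le0$ when $p<2$. The next result settles all these remaining cases.

**THEOREM 2.** *If $\sigma'=0$ and $q\le2$, then $R_L\asymp1$ as $\epsilon\to0$. If $\sigma'<0$, or if $\sigma'=0$ and $q>2$, then $R_L=\infty$ for every $\epsilon>0$. For $p\ge2$ the same statements hold for $R$ and $R_W$.*

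For example, $H=3/4$, $p=1$ and $\sigma=1/3$ satisfy Wang's hypothesis. The nonlinear rate holds there, but $R_L=\infty$. So the original statement needs this correction, and Theorems 1 and 2 prove each of its rate formulas wherever that formula is true.

The proofs use the noise level at resolution $j$,

$$v_j=\epsilon^{2-2H}2^{-jd},\qquad\text{for which}\qquad 2^jv_j^2=(\epsilon^22^j)^{2-2H}.$$

We allow real $j$ in this notation. When $\sigma>0$, respectively $\sigma'>0$, define the real number $J$, respectively $J'$, by the first equality in

$$2^Jv_J^2=2^{-2J\sigma}=\epsilon^{2r},\qquad\quad 2^{J'}v_{J'}^2=2^{-2J'\sigma'}=\epsilon^{2r'}. \tag{5}$$

Solving gives $2^{-J}=\epsilon^{2(1-H)/(\sigma+1-H)}$, which yields the second equality, and likewise for $J'$. Both $J$ and $J'$ tend to $\infty$ as $\epsilon\to0$.

## 3. Fractional Gaussian noise along one wavelet

Write $e_\lambda=y_\lambda-\theta_\lambda$.

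**LEMMA 1.** *For each fixed $N\ge2$ and all $\lambda=(j,k)$, we have $E|e_\lambda|^N\lesssim v_j^N$.*

PROOF. The function $K1_{[0,1]}$ is bounded, vanishes for $u>1$ and is $O(|u|^{d-1})$ as $u\to-\infty$. Since $d<1/2$, it lies in $L^2(\mathbb R)$. Translation and scaling give $\|K1_Q\|_2=|Q|^H\|K1_{[0,1]}\|_2$ for an interval $Q$. The kernel of $K$ is nonnegative, so (W1) implies

$$\|K\psi_\lambda\|_2\lesssim2^{j/2}\|K1_Q\|_2\lesssim2^{j/2-jH}=2^{-jd}.$$

Hence $e_\lambda=\epsilon^{2-2H}\int_TK\psi_\lambda\,dB$ is a centered normal variable with standard deviation $\lesssim v_j$. $\square$

**LEMMA 2.** *There is a constant $c_0>0$ such that, for each interior $\lambda=(j,k)$,*

$$\epsilon^{2-2H}B_H(t)=X(t)+c_0v_jZ\int_0^t\psi_\lambda(x)\,dx,\qquad0\le t\le1, \tag{6}$$

*where $Z$ is standard normal and independent of the process $X$. Both $Z$ and $X$ depend on $\lambda$.*

PROOF. For $a>0$ and locally bounded $g$ vanishing on a left half-line, let

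$$I^ag(x)=\frac1{\Gamma(a)}\int_{-\infty}^x(x-u)^{a-1}g(u)\,du .$$

Fubini's theorem and the beta integral give $I^aI^b=I^{a+b}$.

Put $h=I^{1-d}\psi'$. This function is bounded and vanishes to the left of the support of $\psi$. One integration by parts shows that $h(x)=O(x^{-1-d})$ as $x\to\infty$, so $h\in L^2(\mathbb R)$. Also $h\ne0$, since $I^dh=\psi$. Let $c_0=1/\|h\|_2$. A change of variable gives

$$h_\lambda(x):=I^{1-d}\psi_\lambda'(x)=2^{jd}\,2^{j/2}h(2^jx-k).$$

Thus $\|h_\lambda\|_2=2^{jd}/c_0$, and $h_\lambda$ vanishes on $(-\infty,0]$ because $\lambda$ is interior. Therefore

$$Z=c_02^{-jd}\int_0^\infty h_\lambda\,dB$$

is standard normal. By (2), for either choice of $T$,

$$E\{B_H(t)Z\}=c_02^{-jd}I^{1+d}h_\lambda(t)=c_02^{-jd}I^2\psi_\lambda'(t)=c_02^{-jd}\int_0^t\psi_\lambda(x)\,dx .$$

So the process $X$ defined by (6) is uncorrelated with $Z$. The two are jointly Gaussian and hence independent. $\square$

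## 4. Upper bounds

### 4.1. *Threshold estimates*

Both rules satisfy $|\delta_t(y)-y|\le t$, so

$$|\delta_t(\theta+e)-\theta|\le t+|e|. \tag{7}$$

**LEMMA 3.** *For $0<b\le2\le N$, $t>0$ and real $\theta$ and $e$,*

$$|\delta_t(\theta+e)-\theta|^2\le2^{N+2}\big(t^{2-b}|\theta|^b+t^{2-N}|e|^N\big).$$

PROOF. By homogeneity, take $t=1$. If $|\theta|$ and $|e|$ are both less than $1/2$, then $\delta_1(\theta+e)=0$ and the left-hand side is $\theta^2\le|\theta|^b$. Otherwise $2^N(|\theta|^b+|e|^N)\ge\max(1,|e|^N)$, while by (7) the left-hand side is at most $4\max(1,|e|^N)$. $\square$

(This is the case distinction credited in Section 1 to Delyon and Juditsky and to Donoho, Johnstone, Kerkyacharian and Picard, and referred to there as Lemma 4. The Assouad-type bound referred to there as Lemma 3 is Lemma 4 below.)

Take $b=p_-$. The hypotheses on $\sigma$ in Theorem 1 say exactly that

$$\sigma'b+d(2-b)=\sigma b-(1-H)(2-b)>0 .$$

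We can therefore fix $\kappa\in[0,d)$ with $\gamma:=\sigma'b+\kappa(2-b)>0$. Let $N=2/(d-\kappa)$, which exceeds $2$, and choose

$$t_j=v_J\,2^{-\kappa(j-J)},\qquad\text{so that}\qquad(v_j/t_j)^N=2^{-2(j-J)}. \tag{8}$$

For $f\in\mathcal F$, let $\rho_j=\sum_kE\{\delta_{t_j}(y_{j,k})-\theta_{j,k}\}^2$ be the risk at level $j$.

If $j\le J$, then $t_j\le v_j$. So (7) and Lemma 1 give

$$\rho_j\lesssim2^jv_j^2=2^Jv_J^2\,2^{-(2-2H)(J-j)}.$$

If $j>J$, then Lemma 3, Lemma 1 and (4) give

$$\rho_j\lesssim t_j^{2-b}2^{-j\sigma'b}+2^jt_j^2(v_j/t_j)^N .$$

By (5), $v_J=2^{-J(\sigma+1/2)}$. Since $\sigma'b=(\sigma+1/2)b-1$, it follows that $2^{-J\sigma'b}=2^Jv_J^b$. Using (8) and $t_j\le v_J$, we obtain

$$\rho_j\lesssim2^Jv_J^2\big\{2^{-\gamma(j-J)}+2^{-(j-J)}\big\}.$$

Parseval's identity and summation of the geometric series now yield

$$R\le R_W\lesssim2^Jv_J^2=\epsilon^{2r}. \tag{9}$$

### 4.2. *Linear estimates*

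Suppose $\sigma'>0$ and take $\hat f=\sum_{j\le J'}\sum_ky_{j,k}\psi_{j,k}$. By Lemma 1, (4) and (5),

$$R_L\lesssim\sum_{j\le J'}2^jv_j^2+\sum_{j>J'}2^{-2j\sigma'}\lesssim\epsilon^{2r'}. \tag{10}$$

## 5. Lower bounds

### 5.1. *Average risk*

Let $S$ be a finite set of interior indices, and let $0\le a_\lambda\le v_j$ for $\lambda=(j,k)\in S$. Take $f=\sum_{\lambda\in S}\theta_\lambda\psi_\lambda$, where the vector $(\theta_\lambda)$ is random, takes finitely many values and is independent of $B$. Expectations are over both $f$ and $B$.

**LEMMA 4.** *If $\theta_\lambda=\pm a_\lambda$ with independent fair signs, then any estimates $\hat\theta_\lambda$ based on $Y$ satisfy*

$$E\sum_{\lambda\in S}(\hat\theta_\lambda-\theta_\lambda)^2\ge2\Phi(-1/c_0)\sum_{\lambda\in S}a_\lambda^2, \tag{11}$$

*where $\Phi$ is the standard normal distribution function. For linear estimates, (11) holds whenever the $\theta_\lambda$ are uncorrelated with means $0$ and variances $a_\lambda^2$.*

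PROOF. Fix $\lambda\in S$ and write $a=a_\lambda$. By Lemma 2,

$$Y(t)=X(t)+\sum_{\mu\ne\lambda}\theta_\mu\int_0^t\psi_\mu+W\int_0^t\psi_\lambda,\qquad W=\theta_\lambda+c_0v_jZ .$$

Condition on $X$ and $(\theta_\mu)_{\mu\ne\lambda}$. This leaves the law of $(\theta_\lambda,Z)$ unchanged and makes $\hat\theta_\lambda$ a function $g(W)$. Let $\phi_\pm$ be the normal densities with means $\pm a$ and standard deviation $c_0v_j$. Since $(g-a)^2+(g+a)^2\ge2a^2$, the conditional risk is

$$\frac12\int\big\{(g-a)^2\phi_++(g+a)^2\phi_-\big\}\ge a^2\int\min(\phi_+,\phi_-)=2a^2\,\Phi\Big(-\frac a{c_0v_j}\Big).$$

Using $a\le v_j$, taking expectations and summing over $\lambda$ proves (11).

For a linear estimate,

$$\hat\theta_\lambda-\theta_\lambda=U_\lambda+\sum_{\mu\in S}A_{\lambda\mu}\theta_\mu,$$

where the $A_{\lambda\mu}$ are constants and $U_\lambda$ depends only on the noise. If the $\theta_\mu$ are uncorrelated with means $0$ and variances $a_\mu^2$, the mean square of this error is $EU_\lambda^2+\sum_\mu A_{\lambda\mu}^2a_\mu^2$, possibly infinite. This is the same value as for independent signs. $\square$

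### 5.2. *Cubes and spikes*

Fix $j>j_1$ and let $S$ consist of the $m_j$ interior indices at level $j$. We use two priors, in which $c>0$ is a small constant.

- *The cube.* Let $a=\min\{v_j,\,c2^{-j(\sigma+1/2)}\}$ and take $\theta_\lambda=\pm a$ with independent fair signs. The norm in (3) is $2^{js}m_j^{1/p}a\lesssim c$.
- *The spikes, for $p<2$.* Let $a=\min\{v_j,\,c2^{-j(\sigma'+1/2)}\}$ and take $f=\pm a\sqrt{m_j}\,\psi_\lambda$, with $\lambda$ uniform on $S$ and an independent fair sign. The coefficients are uncorrelated with means $0$ and variances $a^2$. Since $s=\sigma'$, the norm in (3) is $2^{js}m_j^{1/2}a\lesssim c$.

Fix $c$ so small that both priors are carried by $\mathcal F$ for all $j>j_1$ and all $\epsilon$. The maximum risk is at least the average risk, so Lemma 4 gives a lower bound of order $2^ja^2$ in each case. Thus, for every real $\sigma$ and every $j>j_1$,

$$R\gtrsim\min\{2^jv_j^2,\,2^{-2j\sigma}\},\qquad R_L\gtrsim\min\{2^jv_j^2,\,2^{-2j\sigma'}\}. \tag{12}$$

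For $p\ge2$ the second bound follows from the first, because $R_L\ge R$ and $\sigma'=\sigma$.

PROOF OF THEOREM 1. Take $j=\lceil J\rceil$ in the first bound of (12) and, if $\sigma'>0$, take $j=\lceil J'\rceil$ in the second. By (5), $R\gtrsim\epsilon^{2r}$ and $R_L\gtrsim\epsilon^{2r'}$ for small $\epsilon$. These match (9) and (10). If $p<2$, then $\sigma'<\sigma$, and $r'<r$ because $x/(x+1-H)$ is increasing for $x>0$. $\square$

### 5.3. *The remaining parameters*

PROOF OF THEOREM 2. For fixed $\epsilon$, $2^jv_j^2\to\infty$ as $j\to\infty$. Hence (12) gives $R_L=\infty$ if $\sigma'<0$, and $R_L\gtrsim1$ if $\sigma'=0$.

Suppose $\sigma'=0$ and $q>2$. Choose $L$ levels $j>j_1$ with $2^jv_j^2\ge1$. Put independent priors from Section 5.2 on these levels, spikes if $p<2$ and cubes if $p\ge2$, and multiply all coefficients by $L^{-1/q}$. The resulting prior is carried by $\mathcal F$, and Lemma 4 gives $R_L\gtrsim L^{1-2/q}$ with a constant independent of $L$. So $R_L=\infty$.

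For $p\ge2$ only cubes were used. All these lower bounds then hold for $R$, and therefore for $R_W$.

Finally, suppose $\sigma'=0$ and $q\le2$. By (3) and (4), $\|f\|_2\le(\sum_j\|\theta_j\|_2^q)^{1/q}\lesssim1$ on $\mathcal F$. The zero estimate then gives $R\le R_L\lesssim1$. With $t_j=1$, $b=2$ and $N=2/d$, Lemmas 1 and 3 give

$$R_W\lesssim\sup_{\mathcal F}\|f\|_2^2+\sum_j2^jv_j^N\lesssim1,\qquad\epsilon\le1. \qquad\square$$

## 6. Discussion

### 6.1. *Relation to the WVD*

Up to normalization, the functions $h_\lambda$ of Lemma 2 are one-sided vaguelettes. A proof by WVD must control the norms of all their linear combinations. Here only the norm of each one is needed, and scaling supplies it. No inner product of two vaguelettes and no correlation of two empirical coefficients is estimated. Boundary wavelets enter only through the size bound (W1), and the lower bounds apply directly to estimates that use the whole path $Y$.

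### 6.2. *Choice of thresholds*

When $\sigma'>0$, we may take $\kappa=0$ in (8). The single threshold

$$t=v_J=\epsilon^{(1-H)(2\sigma+1)/(\sigma+1-H)},$$

used at every level, then attains the minimax rate without a logarithmic factor. The argument relies on $H>1/2$, which makes $v_j$ decrease geometrically.

Like the optimal thresholds in Wang's theorem, those in (8) depend on the parameters of the ball. We make no claim about adaptation to unknown smoothness, for which see Johnstone (1999), or about sharp constants.
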